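# On the Limits of Scenario-Wise Row Aggregation for Chance-Constrained Covering Problems with Finite Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-disjunctive inequalities, quantile cuts, and mixing inequalities have a common feature: each of them remains valid if the rows of every scenario are merged into one suitable row. We study what can be gained by keeping $d$ aggregated rows per scenario and using all valid inequalities of all resulting relaxations. We treat covering problems with $n$ continuous variables, $m$ rows per scenario, and at most $k$ violated scenarios. In three regimes, we determine the worst-case gap of this closure up to a factor that is logarithmic in the gap itself. For fixed $d<m$, we obtain a formula in $n$ and $k$. It becomes $n^{(m-d)/(m-d+1)}$ if $k$ is unrestricted, and $k^{(q-1)/(2q-1)}$ with $q=\lceil m/d\rceil$ if $n$ is unrestricted. If only $k$ or only $n$ is bounded, the answer is $\sqrt{k/\log(2d)}$ or $n/\log(2d)$, respectively, as long as these values are at least one. Guaranteeing a constant gap therefore requires exponentially many aggregated rows per scenario.

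*2020 Mathematics Subject Classification.* 90C11, 90C15, 90C57.

*Key words and phrases.* Chance constraints, Row aggregation, Surrogate relaxations, Closures, Worst-case gaps.

## 1. Introduction

A chance-constrained linear program with finite support asks for a cheapest decision that satisfies the linear systems of a sufficiently likely set of scenarios. In the covering case, it reads

$$\min_{x,y}\quad c^\top x \tag{1a}$$
$$\text{s.t.}\quad A^s x\ge y^s\mathbb 1,\quad s\in\mathcal S, \tag{1b}$$
$$\sum_{s\in\mathcal S}p^sy^s\ge 1-\tau, \tag{1c}$$
$$x\in\mathbb R^n_{\ge0},\quad y\in\{0,1\}^{\mathcal S}. \tag{1d}$$

Here, $\mathcal S$ is a finite set of scenarios with probabilities $p^s>0$, the risk level is $\tau\in(0,1)$, and $c$ is positive. The matrices $A^s\in\mathbb R^{m\times n}_{\ge0}$ have no zero row. We denote the feasible set by $\mathcal F$ and the optimal value by $v^*$. A point $x\ge0$ *satisfies* $s$ if $A^sx\ge\mathbb 1$. The *violation budget* is the largest number of scenarios with total probability at most $\tau$. For equiprobable scenarios, it equals $\lfloor\tau|\mathcal S|\rfloor$.

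Cattaruzza, Labbé, Petris, Roland, and Schmidt [4] derive cuts in two steps. They replace the rows of each scenario by one convex combination, and they then compute a valid inequality for this relaxation. One can try to improve the scheme by keeping more rows in the first step or by finding better inequalities in the second. We allow both and place no limit on the computational effort.

Let $\Lambda^m$ be the unit simplex in $\mathbb R^m$ and let $[a:b]=\{a,\dots,b\}$. A *$d$-aggregation* $\lambda$ consists of vectors $\lambda^{s,h}\in\Lambda^m$ for $s\in\mathcal S$ and $h\in[1:d]$. Let $\mathcal F(\lambda)$ be the set defined by (1c), (1d), and

$$(\lambda^{s,h})^\top A^sx\ge y^s,\quad s\in\mathcal S,\ h\in[1:d]. \tag{2}$$

Keeping at most $d$ original rows of each scenario is a special case. The *$d$-aggregation closure* and its dual bound are

$$\mathcal A_d=\bigcap_{\lambda}\operatorname{conv}\mathcal F(\lambda),\qquad v_d=\min\{c^\top x\colon (x,y)\in\mathcal A_d\}. \tag{3}$$

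Each $\mathcal F(\lambda)$ is a finite union of polyhedra with a common recession cone. Hence, $\mathcal A_d$ is closed, and the minimum is attained and positive. We have $\mathcal A_1\supseteq\dots\supseteq\mathcal A_m=\operatorname{conv}\mathcal F$.

Let $\Gamma_d(n,m,k)$ be the supremum of the gap $v^*/v_d$ over all instances with at most $n$ variables, at most $m$ rows per scenario, and violation budget at most $k$. The arguments are positive integers, or $\infty$ for an unrestricted parameter. Throughout, $\log$ has base 2 and $\mathbf e_i$ is a unit vector.

**Outline and Contributions.** Section 2 discusses earlier work. In Section 3, we show that $\mathcal A_1$ satisfies the inequalities of [4], the quantile cuts, and the mixing inequalities. We also give an explicit example of polynomial size in which going from $m$ to $m-1$ rows costs a factor of order $\sqrt n$ for fixed $m$.

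Section 4 treats fixed $d<m$. With $q=\lceil m/d\rceil$ and $b_a=\max\{m-ad,0\}$, let

$$\rho=\min_{a\in[1:q]}\left(k^{a-1}n^{b_a}\right)^{1/(2a-1+b_a)}. \tag{4}$$

We prove that $\Gamma_d(n,m,k)$ lies between $\rho/\log(2\rho)$ and $\rho$, up to factors depending only on $m$.

Section 5 drops the bound on $m$. With $\ell=\log(2d)$, we prove

$$\frac1{145}\sqrt{\frac k\ell}\le\Gamma_d(\infty,\infty,k)\le31\sqrt{\frac k\ell\log\frac{2k}\ell}\qquad\text{for }k\ge\ell,$$

$$\frac{n/\ell}{6000\log(2n/\ell)}\le\Gamma_d(n,\infty,\infty)\le\frac{12n}{\ell}\qquad\text{for }n\ge\ell.$$

All upper bounds hold for arbitrary probabilities. All lower bounds hold for equiprobable scenarios, binary matrices, unit costs, and arbitrarily small $\tau$. Section 6 closes with the scope of the results and open questions.

## 2. Literature Review

Quantile cuts and mixing inequalities are computed from the bound that each scenario implies for one linear form; see [12, 15, 17]. Recent inequalities for the underlying mixing set are given in [7], and several mixing sets are treated jointly in [10, 11]. For one row per scenario and equal probabilities, the quantile closure equals the closure of the simple-disjunctive cuts [15]. The authors of [4] extend this identity to Problem (1) and show that their multi-disjunctive closure can be strictly smaller. They do not quantify what is lost by aggregating. Our results concern inequalities that are valid for some $\mathcal F(\lambda)$. We make no claim about other approaches, such as the intersection cuts in [14].

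For equiprobable scenarios, scaling a solution of the continuous relaxation yields the factor $k+1$; see [1, 16]. Problem (1) contains the minimum $p$-union problem, for which a $2\sqrt{|\mathcal S|}$-approximation is given in [5]. That algorithm selects most sets in bulk and buys the remaining ones individually. We borrow this division in Propositions 3 and 6. Random hypergraphs serve as gap instances for other relaxations of minimum $p$-union in [6], and Proposition 4 uses a two-level construction in the same spirit.

Relaxations with several surrogate constraints go back to Glover [8] and are studied computationally in [13]. Bodur et al. [3] analyze aggregation closures of packing and covering integer programs. Definition (3) is the scenario-wise analogue of their multi-row closure. It keeps $d$ rows for each scenario, and its nonconvexity stems from the choice of scenarios. Finally, the trade-off in Proposition 6 has the same form as in Barvinok's approximation of symmetric convex bodies by polytopes [2], although our proof does not use that result.

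We are not aware of earlier work that determines how the worst-case gap of Problem (1) depends on the number of aggregated rows per scenario.

## 3. Aggregation Closures

We start with two simple facts. First, every point of $\mathcal A_d$ satisfies (1b), since each original row is kept by some aggregation. Second, if the violation budget is at most $k$, every $(x,y)\in\operatorname{conv}\mathcal F(\lambda)$ satisfies $\sum_s(1-y^s)\le k$. In particular,

$$|\{s\in\mathcal S\colon y^s<1/2\}|\le 2k. \tag{5}$$

### 3.1. Dominance Relations

For $\eta\in\mathbb R^n_{\ge0}$ and $T\subseteq\mathcal S$, let $\beta_\eta(T)$ be the minimum of $\eta^\top x$ over all $x\ge0$ that satisfy every scenario in $T$. The following is a block version of Lemma 2 in [4].

**Lemma 1.** *There are vectors $\lambda^s\in\Lambda^m$, $s\in T$, such that every $x\ge0$ with $(\lambda^s)^\top A^sx\ge1$ for all $s\in T$ has $\eta^\top x\ge\beta_\eta(T)$.*

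*Proof.* Linear programming duality gives $u^s\ge0$ with $\sum_{s\in T}(A^s)^\top u^s\le\eta$ and $\sum_{s\in T}\mathbb 1^\top u^s=\beta_\eta(T)$. Write $u^s=(\mathbb 1^\top u^s)\lambda^s$ with $\lambda^s\in\Lambda^m$. Then, $\eta^\top x\ge\sum_{s\in T}(u^s)^\top A^sx\ge\beta_\eta(T)$. □

**Proposition 1.** *(i) The primal-dual, covering, and multi-disjunctive inequalities of [4] are valid for $\mathcal A_1$.*

*(ii) Let $\eta_1,\dots,\eta_d\ge0$. Every linear inequality implied by (1c), (1d), and*

$$\eta_h^\top x\ge\beta_{\eta_h}(\{s\})\,y^s,\quad s\in\mathcal S,\ h\in[1:d],$$

*is valid for $\mathcal A_d$.*

*Proof.* An inequality in (i) with multipliers $\lambda$ depends on $A^s$ only through $(\lambda^s)^\top A^s$. It is thus also an inequality of the same family for the one-row instance with feasible set $\mathcal F(\lambda)$. It is valid for that instance by Propositions 1 and 2 and Corollary 1 of [4]. For (ii), obtain $\lambda^{s,h}$ from Lemma 1 with $\eta=\eta_h$ and $T=\{s\}$. The displayed constraints then hold on $\mathcal F(\lambda)$. □

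Part (ii) covers the quantile cuts and mixing inequalities computed from the original scenarios, as well as inequalities that combine $d$ such mixing sets. Each lower bound below therefore applies to all these families and those of [4] used together.

### 3.2. Cheap Points in the Closure

To bound $v_d$ from above, we need one pair $(x,y)$ that lies in the convex hulls of all aggregations. The next lemma produces it from a counting condition.

Consider a finite family of *test points* $z_i\in\mathbb R^n_{\ge0}$, $i\in I$, each of which is linked to exactly $g$ scenarios. A link $(i,s)$ is *good* for $\lambda$ if $(\lambda^{s,h})^\top A^sz_i\ge1$ for all $h\in[1:d]$.

**Lemma 2.** *Let the scenarios be equiprobable, let $c=\mathbb 1$, and let all rows of all matrices $A^s$ have the same sum. Suppose that the test points have average $(\sigma/n)\mathbb 1$ and that, for every $d$-aggregation, at least a fraction $\delta>0$ of the links is good. If $(1-\tau)|\mathcal S|\le\delta g/2$, then $v_d\le4\sigma/\delta$.*

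*Proof.* Let $\bar x=\frac{2\sigma}{\delta n}\mathbb 1$. There is $\gamma>0$ with $A^s\bar x=\gamma\mathbb 1$ for all $s$. If $\gamma\ge1$, then $(\bar x,\mathbb 1)\in\mathcal F$ and we are done. Otherwise, we show that $(2\bar x,\gamma\mathbb 1)\in\operatorname{conv}\mathcal F(\lambda)$ for every $\lambda$.

Let $I'$ index the test points with at least $\delta g/2$ good links. Each of them extends to a point of $\mathcal F(\lambda)$. Counting good links gives $\delta g|I|\le g|I'|+\delta g|I|/2$, so $|I'|\ge\delta|I|/2$. The average of these test points is therefore at most $\bar x$. Since $\mathcal F(\lambda)$ is closed under increasing $x$, there is a finitely supported random point $(X,Y)\in\mathcal F(\lambda)$ with $\mathbb EX=\bar x$. By (2), $y=\mathbb EY$ satisfies $y\le\gamma\mathbb 1$.

Let $\xi$ be an independent Bernoulli variable with mean $\gamma$. For $\theta\in[0,1]^{\mathcal S}$, set

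$$\tilde X=X+\xi\bar x/\gamma,\qquad \tilde Y^s=Y^s+\theta^s\xi(1-Y^s).$$

If $\xi=0$, the point is unchanged. If $\xi=1$, then $\tilde X$ satisfies all scenarios and $\tilde Y$ is a convex combination of binary vectors that dominate $Y$. In both cases, $(\tilde X,\tilde Y)\in\operatorname{conv}\mathcal F(\lambda)$.

We have $\mathbb E\tilde X=2\bar x$. As $\theta^s$ goes from 0 to 1, the mean of $\tilde Y^s$ goes from $y^s\le\gamma$ to $\gamma+(1-\gamma)y^s\ge\gamma$. Hence, some $\theta$ gives $\mathbb E\tilde Y=\gamma\mathbb 1$. □

All instances constructed below have equiprobable scenarios, $c=\mathbb 1$, and binary matrices with equal row sums.

**Remark 1.** The risk level of these instances can be made arbitrarily small. Append scenarios whose rows all read $\mathbb 1^\top x\ge1$, keep all scenarios equiprobable, and keep $\tau|\mathcal S|$ fixed. This preserves $n$, $m$, and the violation budget, and it does not decrease $v^*$. Every point of an original set $\mathcal F(\lambda)$ has $\mathbb 1^\top x\ge1$, so it can be extended by $y^s=1$ for the new scenarios. Thus, $v_d$ does not increase.

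### 3.3. An Explicit Example

In the following instance, each scenario can use $m$ resources and has to remain covered if any one of them fails.

**Proposition 2.** *Let $t$ be prime, let $1\le d<m\le t$, and let $\delta=1-d/m$. There is an instance with $mt$ variables, $t^2$ scenarios, and $m$ rows per scenario for which $v^*/v_d\ge\delta^{3/2}\sqrt t/12$.*

*Proof.* The variables are $x_{j,i}$ with $j\in[1:m]$ and $i\in\mathbb F_t$. The scenarios are the affine maps $s\colon\mathbb F_t\to\mathbb F_t$, and row $j$ of scenario $s$ is

$$\sum_{l\in[1:m]\setminus\{j\}}x_{l,s(l)}\ge1.$$

We set $1-\tau=\delta/(2t)$.

Link the test point $2\mathbf e_{j,i}$ to the $g=t$ scenarios with $s(j)=i$. The coefficient of $x_{j,s(j)}$ in an aggregated row of $s$ is $1-\lambda^{s,h}_j$. Each $\lambda^{s,h}$ has at most one entry above $1/2$, so at least $m-d$ of the $m$ links of $s$ are good. Lemma 2 with $\sigma=2$ yields $v_d\le8/\delta$.

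If $x$ satisfies $s$, then

$$\sum_j x_{j,s(j)}\sum_{l\ne j}x_{l,s(l)}\ge\sum_jx_{j,s(j)}\ge1.$$

For uniformly random $s$, the values $s(j)$ are uniform and pairwise independent. The left-hand side thus has mean at most $(\mathbb 1^\top x/t)^2$. For feasible $x$, this mean is at least $1-\tau$. Hence, $v^*\ge\sqrt{\delta t/2}$, and the claim follows from $8\sqrt2<12$. □

For fixed $m$ and $d=m-1$, the gap is $\Omega(\sqrt n)$. For $m=t$, it is $\Omega(n^{1/4})$ for every $d\le m/2$.

## 4. Gaps for a Fixed Number of Rows

In this section, $1\le d<m$, the parameters $n$ and $k$ are finite, and $q$, $b_a$, and $\rho$ are as in (4). Note that $1\le\rho\le n$. We write $C_m$ for positive constants that depend only on $m$.

### 4.1. Upper Bound

**Proposition 3.** *We have $\Gamma_d(n,m,k)\le C_m\rho$.*

*Proof.* Repeat rows so that each scenario has exactly $m$ of them, and scale $c$ so that $v_d=1$. Then, every $\mathcal F(\lambda)$ contains a point of cost at most 1.

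Call a row *cheap* if some $x\ge0$ with $c^\top x\le1$ satisfies it. A cheap row is satisfied by one of the points $\mathbf e_i/c_i$. Let $\mathcal S_0$ be the set of scenarios all of whose rows are cheap. Each $s\in\mathcal S_0$ is satisfied by a point $x^s$ of cost at most $m$.

*Step 1: A balanced distribution.* Split $[1:m]$ into blocks $D_1,\dots,D_q$, of which the first $q-1$ have size $d$. We index the blocks modulo $q$. For $\pi\in(\mathbb Z/q\mathbb Z)^{\mathcal S_0}$, consider the aggregation that keeps block $D_{\pi_s}$ of each $s\in\mathcal S_0$ and a non-cheap row of every other scenario. Fix a feasible point $(x(\pi),y(\pi))$ of this relaxation with cost at most 1. The vector $y(\pi)$ vanishes outside $\mathcal S_0$.

The map $\pi\mapsto\pi+y(\pi)$ acts on a finite set and therefore has a cycle. Along this cycle, $\pi_s$ advances exactly when $y^s(\pi)=1$, and it returns to its initial value. It thus leaves each of its $q$ values equally often.

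Draw $\pi$ uniformly from the cycle, let $X=x(\pi)$, and let $(\bar x,\bar y)$ be the mean of $(x(\pi),y(\pi))$. We obtain

$$\mathbb P(X\text{ satisfies block }D_l\text{ of }s)\ge\bar y^s/q,\quad s\in\mathcal S,\ l\in[1:q]. \tag{6}$$

In particular, $A^s\bar x\ge(\bar y^s/q)\mathbb 1$. As an average of binary solutions of (1c), the vector $\bar y$ satisfies (1c) and (5).

*Step 2: Sampling.* Let $a$ attain the minimum in (4), and let $b=b_a$ and $R=\lceil2\rho\rceil$. Note that $a+b\le m$. The set $\mathcal L=\{s\colon0<\bar y^s<1/R\}$ lies in $\mathcal S_0$ and has at most $2k$ elements. Let $Z$ be the sum of the following independent random points:

- $aR$ copies of $X$;
- $bR$ points $\mathbf e_i/c_i$ with uniformly random $i$;
- $R$ points $x^s$ with uniformly random $s\in\mathcal L$, if $\mathcal L\neq\emptyset$.

The cost of $Z$ is always at most $2mR$. We claim that $Z$ satisfies each $s\in\mathcal L$ with probability at least $(2q)^{-m}\bar y^s$. We use that, among $N$ independent trials with success probability at least $\theta$, some trial succeeds with probability at least $\frac12\min\{1,N\theta\}$.

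If $\bar y^s\le\rho/k$, then $x^s$ is drawn with probability at least $\frac12\min\{1,\rho/k\}\ge\bar y^s/2$.

If $\bar y^s>\rho/k$, assign $R$ copies of $X$ to each of $D_1,\dots,D_a$, and $R$ of the points $\mathbf e_i/c_i$ to each of the other $b$ rows. By (6) and independence, $Z$ satisfies $s$ with probability at least

$$\left(\frac{\rho\bar y^s}{2q}\right)^{a}\left(\frac{\rho}{2n}\right)^{b}\ge\frac{\bar y^s}{(2q)^m}\cdot\frac{\rho^{2a-1+b}}{k^{a-1}n^b}=\frac{\bar y^s}{(2q)^m}.$$

*Step 3: A feasible point.* Add $K=2(2q)^m$ independent copies of $Z$ to $qR\bar x$. The result satisfies every scenario with $\bar y^s\ge1/R$. It satisfies each $s\in\mathcal L$ with probability at least $\frac12\min\{1,2\bar y^s\}=\bar y^s$. The expected total probability of the satisfied scenarios is therefore at least $\sum_sp^s\bar y^s\ge1-\tau$. Hence, some outcome is feasible. Every outcome costs at most $(q+2mK)R\le C_m\rho$. □

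### 4.2. Lower Bound

Call a map between finite sets *balanced* if all elements of the codomain have equally many preimages. We use the following standard estimate twice.

**Lemma 3.** *Let $u$ divide $v$, and let $\varphi_j\colon[1:v]\to[1:u]$, $j\in J$, be independent uniformly random balanced maps. Let $W_j\subseteq[1:u]$ and $h>0$ satisfy $h\ge6v\prod_{j\in J}(|W_j|/u)$. Then, with probability at least $1-2^{-h}$, fewer than $h$ elements $\nu$ have $\varphi_j(\nu)\in W_j$ for all $j\in J$.*

*Proof.* Let $h'=\lceil h\rceil$. The set $\varphi_j^{-1}(W_j)$ is uniformly random of size $v|W_j|/u$. It contains $h'$ given elements with probability at most $(|W_j|/u)^{h'}$. A union bound with $\binom v{h'}\le(\mathrm ev/h')^{h'}$ bounds the failure probability by $(\mathrm e/6)^{h'}\le2^{-h}$. □

In the next construction, any $d$ rows of a scenario can be satisfied by a cheap point that many other scenarios share. The groups of scenarios sharing a point are chosen independently for different sets of $d$ rows, so these points are hard to combine.

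**Proposition 4.** *We have $\Gamma_d(n,m,k)\ge\rho/(C_m\log(2\rho))$.*

*Proof.* Since every gap is at least 1, we may assume that $\rho$ is sufficiently large in terms of $m$.

*Step 1: Parameters.* We first find reals $U\le n/\rho$ and $V\le k/\rho^2$ with $1\le U\le V\le\rho$ and

$$V^{a-1}U^{b_a}\ge\rho\quad\text{for all integers }a\ge0. \tag{7}$$

By (4), the values $U=n/\rho$ and $V=k/\rho^2$ satisfy (7) for $a\in[1:q]$. The cases $a=1$ and $a=q$ read $U^{m-d}\ge\rho$ and $V^{q-1}\ge\rho$, so $U,V\ge1$.

Replace $V$ by $\min\{V,U^d,\rho\}$. This preserves the $q$ inequalities. If the new value is $U^d$, this follows from $d(a-1)+b_a\ge m-d$. If it is $\rho$, the cases $a\ge2$ are trivial and the case $a=1$ is unchanged. Next, replace $U$ by $\min\{U,V\}$, which preserves the inequalities because $a-1+b_a\ge q-1$. Now $V\le U^d$, so the case $a=0$ follows from $a=1$. The cases $a>q$ follow from $a=q$.

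Let $\mathcal D$ be the family of all $d$-element subsets of $[1:m]$, and set

$$M=|\mathcal D|,\qquad u=\left\lfloor\frac{\rho U}{Md}\right\rfloor,\qquad t=u\left\lfloor\frac{\rho V}{u}\right\rfloor,\qquad g=\lfloor\rho\rfloor.$$

Then, $u\ge\rho U/(2Md)$ and $\rho V/2\le t\le\rho V$.

*Step 2: The instance.* The variables are $x_{D,j,i}$ with $D\in\mathcal D$, $j\in D$, and $i\in[1:u]$. Let $\mathcal S=[1:gt]$ and $(1-\tau)|\mathcal S|=g/(2M)$. There are $Mdu\le n$ variables and $gt\le k$ scenarios. We will choose balanced maps $\varphi_j\colon[1:t]\to[1:u]$ for $j\in[1:m]$ and $\psi_D\colon\mathcal S\to[1:t]$ for $D\in\mathcal D$. Row $j$ of scenario $s$ is

$$\sum_{D\in\mathcal D\colon j\in D}x_{D,j,\varphi_j(\psi_D(s))}\ge1.$$

*Step 3: The closure is cheap.* For $D\in\mathcal D$ and $\nu\in[1:t]$, link the test point

$$z_{D,\nu}=m\sum_{j\in D}\mathbf e_{D,j,\varphi_j(\nu)}$$

to the $g$ scenarios with $\psi_D(s)=\nu$. Because the maps $\varphi_j$ are balanced, the average of the test points is a constant vector. Its entries sum to $\sigma=md$.

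Fix $\lambda$ and $s$. Each of the $d$ vectors $\lambda^{s,h}$ has an entry of at least $1/m$. Choose $D$ so that it contains the index of such an entry for every $h$. Then, the link between $z_{D,\psi_D(s)}$ and $s$ is good. Since $s$ has $M$ links, Lemma 2 applies with $\delta=1/M$ and gives $v_d\le4mdM$.

*Step 4: Choosing the maps $\varphi_j$.* Let

$$\kappa=\frac1{12M^{m+1}},\qquad w=\left\lfloor\frac{\kappa\rho}{8\log\rho}\right\rfloor.$$

Call $W\subseteq[1:u]$ *small* if $|W|\le w$. There are at most $(u+1)^w\le\rho^{2w}\le2^{\kappa\rho/4}$ small sets. For a nonempty set $J\subseteq[1:m]$, let

$$E_J(W)=\{\nu\in[1:t]\colon\varphi_j(\nu)\in W\text{ for all }j\in J\}.$$

We choose the maps $\varphi_j$ so that

$$|E_J(W)|\le\kappa t\max\{U^{-|J|},V^{-1}\}\quad\text{for all such }J\text{ and all small }W. \tag{8}$$

To see that this is possible, let $h$ be the right-hand side of (8). For large $\rho$, we have $w/u\le\kappa/(6U)$, so Lemma 3 applies. Moreover, $h\ge\kappa\rho/2$. Random balanced maps thus violate (8) with probability at most $2^m2^{\kappa\rho/4}2^{-\kappa\rho/2}<1$.

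*Step 5: Choosing the maps $\psi_D$.* A *pattern* is a partition of $[1:m]$ into possibly empty sets $J_D\subseteq D$, $D\in\mathcal D$. There are at most $M^m$ patterns. A scenario $s$ *matches* a pattern and a small set $W$ if $\psi_D(s)\in E_{J_D}(W)$ for every $D$ with $J_D\ne\emptyset$.

Fix a pattern. Let $a$ be the number of its nonempty parts for which the maximum in (8) equals $V^{-1}$. These parts contain at most $ad$ rows, so the other parts contain at least $b_a$ rows. By (7) and (8),

$$\prod_{D\colon J_D\ne\emptyset}\frac{|E_{J_D}(W)|}{t}\le\kappa V^{-a}U^{-b_a}\le\frac{\kappa}{\rho V}\le\frac\kappa t.$$

Hence, Lemma 3 applies to the maps $\psi_D$ with $h=6\kappa g$. For large $\rho$, we have $M^m2^{\kappa\rho/4}2^{-6\kappa g}<1$. We can thus choose these maps so that every pair of a pattern and a small set is matched by fewer than $6\kappa g$ scenarios.

*Step 6: The problem is expensive.* Let $x\ge0$ with $\mathbb 1^\top x\le w/M$. The set

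$$W=\{i\colon x_{D,j,i}\ge1/M\text{ for some }D\text{ and }j\}$$

is small. Each row has at most $M$ terms. If $x$ satisfies $s$, every row $j$ of $s$ therefore has a term of value at least $1/M$. Assigning $j$ to the set $D$ of this term yields a pattern that $s$ matches together with $W$. Thus, $x$ satisfies fewer than $6\kappa gM^m=g/(2M)$ scenarios and is infeasible.

We conclude that $v^*\ge w/M$ and $v^*/v_d\ge w/(4mdM^2)$. □

**Corollary 1.** *For fixed $d<m$, up to logarithmic factors,*

$$\Gamma_d(n,m,\infty)\text{ has order }n^{\frac{m-d}{m-d+1}}\qquad\text{and}\qquad\Gamma_d(\infty,m,k)\text{ has order }k^{\frac{q-1}{2q-1}}.$$

*Proof.* The minimum in (4) is attained at $a=1$ for large $k$ and at $a=q$ for large $n$. □

The two exponents respond differently to $d$. Every additional aggregated row lowers the first one, whereas the second changes only with $\lceil m/d\rceil$. For $m=6$, the values are as follows.

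| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Exponent of $n$ | 5/6 | 4/5 | 3/4 | 2/3 | 1/2 | 0 |
| Exponent of $k$ | 5/11 | 2/5 | 1/3 | 1/3 | 1/3 | 0 |

The proof of Proposition 3 uses only the optimal values of relaxations that keep original rows. For fixed $m$, the best selection of $d$ rows per scenario thus already attains the same worst-case exponents as the whole closure.

## 5. Gaps for an Arbitrary Number of Rows

We now leave $m$ unrestricted and let $d$ grow. Throughout, $\ell=\log(2d)\ge1$.

### 5.1. Dependence on the Violation Budget

**Proposition 5.** *For all $d$ and $k$, we have $\Gamma_d(\infty,\infty,k)\ge\frac1{145}\sqrt{k/\ell}$.*

*Proof.* Let $G=\lfloor\sqrt{k/(72\ell)}\rfloor$. Since $\max\{1,G/16\}\ge(G+1)/17$ and $17\sqrt{72}<145$, it suffices to find an instance with gap at least $G/16$ for $G\ge1$. Set

$$L=\lceil\log(4d)\rceil\le3\ell,\qquad r=GL,\qquad g=4r,\qquad t=6G.$$

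There is one variable $x_\omega$ for each word $\omega\in[1:t]^g$. The scenarios are the pairs $s=(l,i)\in[1:g]\times[1:t]$, so $|\mathcal S|=24G^2L\le k$. We set $(1-\tau)|\mathcal S|=r$. Let $B_s=\{\omega\colon\omega_l=i\}$ and $\Delta=|B_s|=t^{g-1}$. The rows of $s$ are

$$\sum_{\omega\in B_s\setminus Q}x_\omega\ge1\quad\text{for all }Q\subseteq B_s\text{ with }|Q|=\left\lfloor\frac{\Delta}{4d}\right\rfloor.$$

Link the test point $2\mathbf e_\omega$ to the $g$ scenarios with $\omega\in B_s$. An aggregated row of $s$ has coefficients $\alpha_\omega\in[0,1]$ with

$$\sum_{\omega\in B_s}(1-\alpha_\omega)\le\frac{\Delta}{4d}.$$

Hence, at most $\Delta/(2d)$ words in $B_s$ have $\alpha_\omega<1/2$. For $d$ aggregated rows, at least half of the links of $s$ are therefore good. Lemma 2 with $\sigma=2$ and $\delta=1/2$ gives $v_d\le16$.

Now let $x$ be feasible, and let $T$ be a set of $r$ scenarios that it satisfies. Call a word *crowded* if it lies in $B_s$ for more than $L$ scenarios $s\in T$. Fix $s\in T$ and draw $\omega$ uniformly from $B_s$. It lies in $L$ given further sets $B_{s'}$ with probability $t^{-L}$ or 0. It is thus crowded with probability at most

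$$\binom rLt^{-L}\le\left(\frac{\mathrm er}{Lt}\right)^L=\left(\frac{\mathrm e}6\right)^L\le\frac1{4d}.$$

Consequently, each $s\in T$ has a row that omits all crowded words. In the sum of these $r$ rows, every coefficient is at most $L$. Therefore, $L\,\mathbb 1^\top x\ge r$, which gives $v^*\ge G$. □

**Proposition 6.** *For $k\ge\ell$, we have $\Gamma_d(\infty,\infty,k)\le31\sqrt{(k/\ell)\log(2k/\ell)}$.*

*Proof.* Let $\mu=2k/\ell\ge2$, $j=\ell/(20\log\mu)$, and $h=1+\lfloor j\rfloor$. We claim that, in a set of at most $2k$ elements, each element lies in at most $d$ subsets of size at most $h$. This is clear if $j<1$. Otherwise, $\ell\ge20$ and the number of these subsets is at most

$$\sum_{i\le j}\binom{2k}i\le\left(\frac{2\mathrm ek}j\right)^j=(20\mathrm e\mu\log\mu)^j\le\mu^{8j}=2^{0.4\ell}\le d.$$

Scale $c$ so that $v_d=1$, and let $(\bar x,\bar y)\in\mathcal A_d$ have cost 1. Set $R=2+2\sqrt{k/h}$ and $\mathcal L=\{s\colon\bar y^s<1/R\}$. The point $R\bar x$ satisfies all scenarios outside $\mathcal L$, and $|\mathcal L|\le2k$ by (5).

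For every $T'\subseteq\mathcal L$ with $|T'|\le h$, take the multipliers of Lemma 1 for $T'$ and $\eta=c$. By the claim, they all fit into one $d$-aggregation $\lambda$. Write $(\bar x,\bar y)$ as the mean of a random point $(X,Y)\in\mathcal F(\lambda)$, and let $T=\{s\in\mathcal L\colon Y^s=1\}$. Then, $\mathbb E|T|\le2k/R$, so some outcome has

$$c^\top X+\frac{R|T|}{2k}\le2.$$

For this outcome, split $T$ into at most $1+4k/(Rh)$ sets $T'$ of size at most $h$. By the choice of $\lambda$, each of them has $\beta_c(T')\le c^\top X\le2$. For each $T'$, add to $R\bar x$ a point attaining $\beta_c(T')$. The sum satisfies all scenarios with $Y^s=1$ and is thus feasible. Hence,

$$v^*\le R+2+\frac{8k}{Rh}\le4+6\sqrt{k/h}.$$

The result follows from $h\ge j$ and $4+6\sqrt{20}<31$. □

### 5.2. Dependence on the Dimension

We use Hoeffding's inequality [9, Theorems 1 and 4] in the following form. Suppose that $L$ numbers are drawn without replacement from a list of numbers in $[0,1]$ with mean $1/2$. Then, their sum is less than $L/4$ with probability at most $\mathrm e^{-L/8}$.

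**Proposition 7.** *For $n\ge\ell$, we have*

$$\frac{n/\ell}{6000\log(2n/\ell)}\le\Gamma_d(n,\infty,\infty)\le\frac{12n}\ell.$$

*Proof.* We start with the lower bound. Let $t=\lfloor(n/\ell)/(11\log(2n/\ell))\rfloor$. Since $\max\{1,t/512\}\ge(t+1)/513$ and $513\cdot11<6000$, it suffices to find an instance with gap at least $t/512$ for $t\ge2$.

Let $L=\lceil8\ln(2d)\rceil\le7\ell$, and let $B$ be the smallest even integer larger than $L\log t+2$. Then, $L\le B\le11\ell\log t$ and $Bt\le n$. The variables are $x_{l,i}$ with $l\in[1:B]$ and $i\in[1:t]$. We set $\mathcal S=[1:t]^B$ and $1-\tau=t^{-L}/4$. The rows of $s$ are

$$\sum_{l\in H}x_{l,s_l}\ge1\quad\text{for all }H\subseteq[1:B]\text{ with }|H|=B/2.$$

For $J\subseteq[1:B]$ with $|J|=L$ and $\omega\in[1:t]^J$, link the test point $\frac4L\sum_{l\in J}\mathbf e_{l,\omega_l}$ to the $g=t^{B-L}$ scenarios that agree with $\omega$ on $J$. Each scenario $s$ has one link for each $J$. In an aggregated row of $s$, the coefficients of the $B$ variables $x_{l,s_l}$ lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, at most a fraction $\mathrm e^{-L/8}\le1/(2d)$ of the test points linked to $s$ violates this row. Lemma 2 thus applies with $\sigma=4$ and $\delta=1/2$ and gives $v_d\le32$.

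Now let $x\ge0$ with $\mathbb 1^\top x\le t/16$, and let $w_l=|\{i\colon x_{l,i}\ge2/B\}|$. Then, $\sum_lw_l\le Bt/32$. If $x$ satisfies $s$, fewer than $B/2$ indices $l$ have $x_{l,s_l}<2/B$. Hence, there is a set $H$ of size $B/2$ with $x_{l,s_l}\ge2/B$ for all $l\in H$. For fixed $H$ and uniformly random $s$, the inequality of arithmetic and geometric means bounds the probability of this event by

$$\prod_{l\in H}\frac{w_l}t\le16^{-B/2}.$$

There are at most $2^B$ sets $H$. The scenarios satisfied by $x$ thus have total probability at most $2^{-B}<1-\tau$. This shows $v^*\ge t/16$.

For the upper bound, rescale the variables so that $c=\mathbb 1$ and $v_d=1$. Let $h=1+\lfloor\frac12\log d\rfloor$, so that $\ell/3\le h\le n$. Split the variables into $h$ groups of size at most $\lceil n/h\rceil$. For $\nu\in\mathbb Z^h_{\ge0}$ with $\mathbb 1^\top\nu=h$, let $z^\nu$ take the value $(\nu_l+1)/h$ on every variable of group $l$. There are $\binom{2h-1}h\le4^{h-1}\le d$ such points, and each costs at most $2\lceil n/h\rceil\le12n/\ell$.

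Every $x\ge0$ with $\mathbb 1^\top x\le1$ is dominated by some $z^\nu$. Indeed, multiply the group sums of $x$ by $h$, round them down, and increase them until they add up to $h$.

For each scenario $s$ and each $z^\nu$ that does not satisfy $s$, keep one row of $s$ that $z^\nu$ violates. If this selects no row of $s$, keep an arbitrary one. The resulting relaxation contains a point $(x,y)$ with $\mathbb 1^\top x\le1$. Choose $z^\nu\ge x$. If $y^s=1$, then $z^\nu$ satisfies all kept rows of $s$, so it satisfies $s$ by construction. Hence, $(z^\nu,y)\in\mathcal F$. □

**Corollary 2.** *Fix $\alpha\ge1$. Then, $\Gamma_d(\infty,\infty,k)\le\alpha$ requires $d\ge2^{\Omega(k)}$, and $\Gamma_d(n,\infty,\infty)\le\alpha$ requires $d\ge2^{\Omega(n)}$. Conversely, $d=2^{\min\{n,k\}-1}$ gives $\Gamma_d(n,\infty,k)\le31$.*

*Proof.* The first two statements are immediate if $\ell>k$ or $\ell>n$, respectively. Otherwise, they follow from the lower bounds in Propositions 5 and 7. For the last statement, use Proposition 6 with $\ell=k$ or Proposition 7 with $\ell=n$. □

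## 6. Conclusion

The aggregation step behind the multi-disjunctive inequalities can cause a polynomial loss that no choice of valid inequalities for the aggregated problems repairs. For fixed $m$, such a loss persists for every $d<m$, and (4) gives its exact exponents. For unrestricted $m$, exponentially many aggregated rows per scenario are necessary and sufficient to guarantee a constant gap.

These are worst-case results for one round of cuts on covering problems with continuous variables. They do not conflict with the computational gains reported in [4]. The instances in Section 5 are very large, whereas those in Proposition 2 and, for fixed $m$, in Proposition 4 have polynomial size.

We leave open the logarithmic factors between our upper and lower bounds, the joint dependence on $n$ and $k$ when $m$ grows, and the corresponding questions for packing problems.
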